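# On the Limits of Uniform Deconvolution in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feuerverger, Kim and Sun (2008) showed that a density with finite variance can be recovered from uniform errors on the line at the standard rate, despite the zeros of the error characteristic function. We study how far this extends to errors uniform on a known planar convex body. The loss is integrated squared error, and the density has Sobolev smoothness $s$ and a bounded moment of order $p$. For every centrally symmetric body, finite variance yields the rate $n^{-2s/(2s+6)}$, which is optimal for the square. Neither hypothesis can be dropped. For the square, the rate is polynomially slower whenever $p<2$. For each $s$ and each $p$, however large, it is also polynomially slower for a dense set of non-symmetric bodies. We determine the worst minimax exponent among symmetric bodies, and among bodies whose boundary contains a curved arc. For $p=2$ the latter exponent is $5s/(6s+15)$.

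*AMS Subject Classification:* Primary 62G07. Secondary 62G20, 42B10, 52A10.

*Key-words:* Deconvolution; characteristic functions; convex bodies; minimax lower bounds; moment conditions.

## 1. Introduction and summary

An image that is out of focus has been convolved with the uniform distribution on a copy of the aperture. In statistical terms, one observes $Y=X+\varepsilon$, with $\varepsilon$ uniform on a known planar set $\Omega$, and seeks the density of $X$. The classical theory, as in Fan [7], does not cover this problem, since it divides by a characteristic function which here may vanish.

On the line, the effect of such zeros has been studied by Devroye [5], Hall and Meister [12] and Meister [15], among others. Feuerverger, Kim and Sun [8] subtracted from the empirical characteristic function a *corrector* which makes it vanish at the zeros. They proved that finite variance of $X$ then restores the standard rate, and proposed image deblurring as an application. Belomestny and Goldenshluger [1] obtained sufficient moment conditions for a wider class of univariate errors, and showed in specific cases that they are necessary. Goldenshluger and Kim [10] found pointwise rates under heavy tails. In the plane, the closest work is that of Benešová, van Es and Tegelaar [2], who derived pointwise asymptotics for the square from inversion formulas special to that shape.

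The question we take up is whether finite variance still suffices when the interval is replaced by a convex aperture. It does if $\Omega$ is centrally symmetric. Without symmetry, no finite number of moments suffices in general, and the offending apertures can be arbitrarily close to a disc.

To be specific, write rates as $n^{-2s/(2s+6+A)}$, so that $A$ measures the loss. Call $\Omega$ *curved* if its boundary contains a $C^2$ arc of nonvanishing curvature. Our results are as follows.

| Bodies | Moments | Achievable for every such body | Unavoidable for some such body |
|---|---|---|---|
| symmetric | $p\ge2$ | $A=0$ | $A=0$ |
| symmetric | $0<p<2$ | $A=s(2-p)/(p+1)$ | the same $A$ |
| curved | $p>0$ | $A=2s/(2p+1)$ | each $A\in(0,2s/(2p+1)]$ that is not an odd integer |
| all convex | $p>0$ | $A=2s/(p+1)$ | the values above |

The upper bounds in the last three rows carry a factor $\log^4n$. We do not know whether the last row is sharp.

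Section 2 sets out the framework. In section 3 we construct a corrector along rays and treat symmetric bodies. Section 4 contains the two examples and their lower bounds. Section 5 gives the remaining upper bounds.

We remark that the Fourier transforms of planar convex sets have a literature of their own. The reality of their zeros along rays, in the symmetric case, goes back to Pólya [16]. Benguria, Levitin and Parnovski [3] study the positions of these zeros, and Brandolini and Travaglini [4] bound the transform from below on average over long radial intervals. We need lower bounds on intervals of fixed length, together with a bound on how often two zeros nearly coincide.

As to notation, $\|\cdot\|$ is the norm of $L^2(\mathbb R^2)$, $x_+=\max(x,0)$, and $\mathcal Fg(t)=\int g(x)e^{it\cdot x}dx$, with the same symbol for measures. We write $a\ll b$ when $|a|\le Cb$, and $a\asymp b$ when $a\ll b\ll a$. The positive constants $c,C$ may change from line to line. They may depend on $\Omega$ and on the parameters of the class, but not on $n$, the density or the direction.

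## 2. Smooth deconvolution in the plane

### 2.1. Preliminaries

Let $\Omega\subset\mathbb R^2$ be a convex body, that is, a compact convex set of area $|\Omega|>0$. We observe

$$Y_j=X_j+\varepsilon_j,\qquad j=1,\dots,n,$$

where all variables on the right are independent, the $X_j$ have density $f$, and the $\varepsilon_j$ have density $f_\varepsilon=1_\Omega/|\Omega|$. The characteristic functions satisfy $\varphi_Y=\varphi_X\varphi_\varepsilon$, and $\varphi_n$ denotes the empirical version of $\varphi_Y$.

For $s,p>0$, let $\Theta_{s,p}(Q)$ consist of the densities with

$$\int(1+|t|^2)^s|\mathcal Ff(t)|^2dt\le Q,\qquad\int|x|^pf(x)\,dx\le Q.\tag{2.1}$$

We always take $Q$ large enough that some density satisfies both inequalities strictly. The minimax risk is

$$R_n(\Omega)=\inf_{\hat f}\sup_{f\in\Theta_{s,p}(Q)}\mathbb E\|\hat f-f\|^2 .$$

### 2.2. Mean integrated squared error bounds

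Suppose an error law in the plane satisfies $|\varphi_\varepsilon(t)|\ge c(1+|t|)^{-\gamma}$. Inverting $\varphi_n/\varphi_\varepsilon$ over $|t|\le K$ gives squared bias $\ll K^{-2s}$ and integrated variance $\ll K^{2\gamma+2}/n$. This yields the standard rate $n^{-2s/(2s+2\gamma+2)}$.

For the square, $\varphi_\varepsilon$ oscillates with amplitude of order $|t|^{-2}$ in directions off the axes. Our benchmark is therefore $n^{-2s/(2s+6)}$. Its counterpart on the line is the following result, which we quote only for comparison.

**Theorem 2.1** (Feuerverger, Kim and Sun [8]). *On the line, suppose the errors are uniform, $f$ has Sobolev smoothness $s>1/2$, and $X$ has finite variance. Then a corrected Fourier estimator has mean integrated squared error $\ll n^{-2s/(2s+3)}$.*

## 3. Symmetric apertures

### 3.1. Motivation for our estimator

The corrector of [8] interpolates $\varphi_n$ on a lattice of zeros. In the plane there is in general no lattice, but on each ray $t=r\theta$, $|\theta|=1$, we can interpolate locally.

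Fix a small $\rho>0$, to be chosen in the proof, and put

$$I_j=[2j\rho,(2j+2)\rho),\qquad r_j=(2j+1)\rho,\qquad j\ge0 .$$

For given $j$ and $\theta$, let $z_1,\dots,z_k$ be the zeros of $z\mapsto\varphi_\varepsilon(z\theta)$ in the complex disc $|z-r_j|<2\rho$, listed with multiplicity. For $y\in\mathbb R^2$ set $u=\theta\cdot y$ and $e_u(z)=e^{izu}$. Let $P_u$ be the Hermite interpolating polynomial of $e_u$ at these zeros, with $P_u=0$ if $k=0$. For $r\in I_j$ define

$$\Psi_{r\theta}(y)=\frac{e_u(r)-P_u(r)}{\varphi_\varepsilon(r\theta)}=e_u[r,z_1,\dots,z_k]\,\frac{\prod_{i\le k}(r-z_i)}{\varphi_\varepsilon(r\theta)},\tag{3.1}$$

where the square brackets denote a divided difference. Our estimator is

$$\hat f(x)=\frac1{(2\pi)^2}\,\Re\int_{|t|\le K}\frac1n\sum_{l=1}^n\Psi_t(Y_l)\,e^{-it\cdot x}dt.\tag{3.2}$$

A simple real zero contributes a term of order $|y|$ to $\int|\Psi_{r\theta}(y)|^2dr$, and a double zero contributes a term of order $|y|^3$. We shall show that convexity excludes triple zeros. It also makes nearly double zeros so rare that integration over $\theta$ reduces $|y|^3$ to $|y|^2$.

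### 3.2. Mean integrated squared error bound

**Theorem 3.1.** *Let $s>0$ and $K=n^{1/(2s+6)}$, and let $f$ satisfy the first inequality in* (2.1). *Assume one of the following:*

(a) *$\Omega$ is centrally symmetric and $\mathbb E|X|^2\le Q$;*

(b) *$\Omega$ is centrally symmetric and curved, and $\mathbb E|X|\le Q$;*

(c) *$\Omega$ is any convex body and $\mathbb Ee^{\alpha|X|}\le Q$ for a given $\alpha>0$.*

*Then, for sufficiently small fixed $\rho$, the estimator* (3.2) *satisfies $\mathbb E\|\hat f-f\|^2\ll n^{-2s/(2s+6)}$, uniformly in $f$.*

### 3.3. Proof of Theorem 3.1

The three lemmas below apply to every convex body. We discard the countably many directions $\theta$ perpendicular to a segment of $\partial\Omega$.

For any other $\theta$, let $[c_\theta-\ell,c_\theta+\ell]$ be the range of $\theta\cdot\varepsilon$. The half-width $\ell$ is bounded above and below, uniformly in $\theta$. The density $S$ of $\theta\cdot\varepsilon-c_\theta$ is concave on $[-\ell,\ell]$ and vanishes at both ends. Let $\mu=-S''$, a positive measure on $(-\ell,\ell)$, and put

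$$F(z)=z^2e^{-ic_\theta z}\varphi_\varepsilon(z\theta).$$

Let $\kappa$ be the curvature measure on $\partial\Omega$, which assigns to a set the angular measure of its outer normals. Define

$$D(t)^2=\iint|e^{it\cdot(x-x')}-1|^2\,d\kappa(x)\,d\kappa(x').$$

**Lemma 3.2.** *The measure $d\nu=\frac12(\ell^2-v^2)\,d\mu(v)$ is a probability measure, and*

$$F''+\ell^2F=2\mathcal F\nu.\tag{3.3}$$

*Moreover, for real $r$,*

$$1\le|\mathcal F\nu(r)|+2\ell\{|F'(r)|+\ell|F(r)|\},\tag{3.4}$$

$$D(r\theta)^2\ll|F(r)|+|F'(r)|^2.\tag{3.5}$$

*Proof.* We have $S(x)=\int G(x,v)\,d\mu(v)$, where $G$ is the Dirichlet Green function of $-d^2/dx^2$ on $[-\ell,\ell]$. Since $\int G(x,v)\,dx=(\ell^2-v^2)/2$, the measure $\nu$ has mass one. Transforming in $x$ gives

$$F(z)=\int\Big\{e^{izv}-\frac{\ell-v}{2\ell}e^{-iz\ell}-\frac{\ell+v}{2\ell}e^{iz\ell}\Big\}d\mu(v),\tag{3.6}$$

and (3.3) follows by differentiation.

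Put $E(r)=\Re\{F'(r)\sin\ell r-\ell F(r)\cos\ell r\}$. Then $E(0)=0$, and (3.3) gives $E'(r)=2\sin\ell r\int\cos rv\,d\nu$. Integrating, and writing $\omega_\pm=r(\ell\pm v)/2$, we obtain

$$E(r)=2\int\Big\{\frac{\sin^2\omega_+}{\ell+v}+\frac{\sin^2\omega_-}{\ell-v}\Big\}d\nu=\int\{(\ell-v)\sin^2\omega_++(\ell+v)\sin^2\omega_-\}\,d\mu.\tag{3.7}$$

Hence $1-|\mathcal F\nu(r)|\le2\int\sin^2\omega_+\,d\nu\le2\ell E(r)$, which gives (3.4).

Next, $|\sin\ell r|\le|\sin\omega_+|+|\sin\omega_-|$. The Cauchy–Schwarz inequality and (3.7) therefore give $\sin^2\ell r\le\ell E$. By the definition of $E$ we then have $E\le|F'|\sqrt{\ell E}+\ell|F|$, so that

$$E\le\ell|F'|^2+2\ell|F|.$$

It remains to show that $D(r\theta)^2\ll E(r)$. Let $\kappa_\theta$ be the image of $\kappa$ under $x\mapsto\theta\cdot x-c_\theta$. Over $(-\ell,\ell)$ the boundary consists of a concave graph and a convex graph. The measure $|\Omega|\mu$ records the variation of their slopes, and $\kappa_\theta$ records the variation of the arctangents of their slopes. Thus $\kappa_\theta\le|\Omega|\mu$ on $(-\ell,\ell)$.

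By (3.7), the integral of $\sin^2\omega_+$ against $\kappa_\theta$ over $[-\ell,0]$ is $\ll E$. The same holds over $(0,\ell]$, because $\sin^2\omega_+\le2\sin^2\omega_-+2\ell E$ and $\omega_-=0$ at $v=\ell$. Since $|e^{irv}-e^{-ir\ell}|=2|\sin\omega_+|$, the triangle inequality gives $D(r\theta)^2\ll E$. □

**Lemma 3.3.** *Let $\rho$ be sufficiently small, and put $M=1+|F(r_j)|+|F'(r_j)|$. Then $k\le2$, with $k=0$ if $j=0$, and*

$$|\varphi_\varepsilon(r\theta)|\ge\frac{cM}{(1+r_j)^2}\prod_{i\le k}|r-z_i|,\qquad r\in I_j.\tag{3.8}$$

*If $k=2$ and $\Delta=|z_1-z_2|+|\Im z_1|$, then*

$$D\big((\Re z_1)\theta\big)\ll\Delta.\tag{3.9}$$

*If $\Omega$ is centrally symmetric, all the $z_i$ are real.*

*Proof.* Put $H(z)=F(r_j+z)/M$. Variation of constants in (3.3) gives $|H|\le C_0$ on $|z|\le1$. Combining (3.3) and (3.4) gives

$$|H(0)|+|H'(0)|+|H''(0)|\ge c_0 .$$

Here $C_0$ and $c_0>0$ depend only on $\Omega$. The holomorphic functions on the unit disc with these two properties form a compact family. For small $\rho\le1/8$, none has three zeros in $|z|<2\rho$, since otherwise some limit would vanish to third order at $0$.

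Divide $H$ by the linear factors belonging to its zeros in $|z|<2\rho$, and call the quotient $U$. By the maximum principle, $|U|\le16C_0$ on $|z|\le1/2$. The functions $U$ have no zeros in $|z|<2\rho$, and no limit of them vanishes identically. Hurwitz's theorem therefore gives $|U|\ge c$ on $|z|\le\rho$.

For $j=0$, the double zero of $F$ at the origin accounts for both available zeros. For $j\ge1$, the disc excludes the origin. In either case (3.8) follows.

Suppose $k=2$. Let $x$ be real with $|x-r_j|<2\rho$, and put $d_x=\max_i|x-z_i|$. The upper bound on $U$ and Cauchy's estimate give

$$|F(x)|\le C_1Md_x^2,\qquad|F'(x)|\le C_1Md_x,$$

with $C_1$ independent of $\rho$. At $x=r_j$ this yields $M-1\le4C_1\rho M$, so $M\le2$ for small $\rho$. At $x=\Re z_1$ we have $d_x\le\Delta$, and (3.5) gives (3.9).

Finally, if $\Omega$ is symmetric then so is $\mu$, and (3.6) becomes $F(z)=\int(\cos zv-\cos z\ell)\,d\mu$. Thus

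$$\frac{F(z)}{\sin\ell z}=\int\frac{2\,d\mu(v)}{\cot\{z(\ell+v)/2\}+\cot\{z(\ell-v)/2\}} .$$

For $\Im z>0$ both cotangents have negative imaginary part, so the integral has positive imaginary part. Hence $F$ has no zeros above the real axis, and by conjugation none below it. □

**Lemma 3.4.** *Let $\rho$ be sufficiently small, and let $J$ be an arc of directions of length at most $\rho/r_j$. For all $\delta>0$,*

$$\operatorname{meas}\{\theta\in J:\ k=2,\ \Delta\le\delta\}\ll\delta/r_j.\tag{3.10}$$

*If $\Omega$ is curved, then $\Delta\ge c$ whenever $k=2$.*

*Proof.* The function $D$ is even and subadditive; such functions are used in a similar way by Halász [11]. Since $\kappa$ has compact support and is not carried by a line, we can choose $\rho$ so that $D(t)\ge c|t|$ for $|t|\le6\rho$.

Let $\theta,\theta'$ belong to the set in (3.10), and let $x,x'$ be the corresponding values of $\Re z_1$. Then $x,x'\ge r_j/3$ and $|x\theta-x'\theta'|\le6\rho$. By (3.9),

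$$r_j|\theta-\theta'|\ll|x\theta-x'\theta'|\ll D(x\theta-x'\theta')\le D(x\theta)+D(x'\theta')\ll\delta .$$

This proves (3.10).

If $\Omega$ is curved, let $\kappa'$ be the restriction of $\kappa$ to a curved arc. Then $D(t)^2\ge2\{\mathcal F\kappa'(0)^2-|\mathcal F\kappa'(t)|^2\}$. The right side is continuous, and it is positive for $t\ne0$ because $t\cdot x$ is not constant on the arc. By van der Corput's lemma, $\mathcal F\kappa'(t)\to0$ as $|t|\to\infty$. Thus $D\ge c$ on $|t|\ge\rho$, and (3.9) completes the proof. □

We can now prove the theorem. The polynomial $\mathbb EP_{\theta\cdot Y}$ interpolates $\varphi_X(z\theta)\varphi_\varepsilon(z\theta)$ at zeros of the second factor. It therefore vanishes, and

$$\mathbb E\Psi_t(Y)=\varphi_X(t)\quad\text{for almost every }t.$$

In cases (a) and (b) this is justified because the nodes are real and $\varphi_X$ is $C^1$. In case (c) we take $5\rho\le\alpha$, so that $\varphi_X(z\theta)$ is analytic near the nodes.

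By (3.1), (3.8) and $M\ge1$,

$$\int_{|t|\le K}|\Psi_t(y)|^2dt\ll\sum_{r_j\le K+1}(1+r_j)^5V_j(y),\qquad V_j(y)=\int\!\!\int_{I_j}\big|e_u[r,z_1,\dots,z_k]\big|^2dr\,d\theta .$$

Directions with $k=0$ contribute $O(1)$ to $V_j$. For $k=1,2$ we use the identity

$$e_u[r,z_1,\dots,z_k]=i\int_0^ue^{ir(u-v)}e_v[z_1,\dots,z_k]\,dv.$$

For real nodes, Plancherel's formula bounds the inner integral in $V_j$ by $2\pi|y|$ if $k=1$, and by $2\pi|y|\min(|y|^2,4\Delta^{-2})$ if $k=2$.

The circle is covered by $O(r_j)$ arcs as in Lemma 3.4. So the directions with $k=2$ and $\Delta\le\delta$ have measure $\ll\delta$, and

$$\int_{\{k=2\}}\min(|y|^2,4\Delta^{-2})\,d\theta\ll\int_0^{|y|^2}w^{-1/2}dw\ll|y| .$$

Consequently, for every symmetric body,

$$\int_{|t|\le K}|\Psi_t(y)|^2dt\ll K^6(1+|y|^2).\tag{3.11}$$

In case (b), $\Delta\ge c$, and $1+|y|^2$ may be replaced by $1+|y|$. In case (c), the Hermite–Genocchi formula bounds the divided difference by $|u|^ke^{2\rho|u|}$, so it may be replaced by $e^{\alpha|y|}$. In all three cases, Plancherel's formula gives

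$$\mathbb E\|\hat f-f\|^2\ll K^{-2s}+K^6/n,$$

and the theorem follows. □

**Remark 3.5.** Rounder apertures permit a faster rate. If $\partial\Omega$ is $C^\infty$ with positive curvature, the asymptotic formula of Herz [13] gives $\max_{|u|\le1}|F(r+u)|\gg r^{1/2}$ for large $r$. Then $M\gg r_j^{1/2}$ in (3.8), and $K^6$ improves to $K^5$. With $K=n^{1/(2s+5)}$ we obtain $n^{-2s/(2s+5)}$, the standard rate for $\gamma=3/2$.

## 4. Failure of the standard rate

### 4.1. Mean integrated squared error lower bounds

**Theorem 4.1.** *Let $s,p>0$.*

(a) *If $\Omega=[0,1]^2$, then*

$$R_n(\Omega)\gg n^{-2s/(2s+6+A)}\tag{4.1}$$

*with $A=s(2-p)_+/(p+1)$.*

(b) *Let $0<A\le2s/(2p+1)$, with $A$ not an odd integer. Then the curved convex bodies satisfying* (4.1) *are dense, in the Hausdorff metric, among all planar convex bodies.*

The bodies in (b) have two opposite corners which are mirror images only to first order. This moves the zeros at frequency $K$ off the real axis by about $K^{-A}$. A train of about $K^A$ slowly decaying bumps in $f$ is then blurred into a single bump near the origin, where the bulk of the sample hides it.

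### 4.2. Proof of Theorem 4.1

Both parts use the following form of the van Trees inequality.

**Lemma 4.2.** *Let $f_0$ be a density, and let $\psi_1,\dots,\psi_N$ be real functions with zero integrals and $\sum|\psi_k|\le f_0/2$. Suppose that $f_0+\sum\omega_k\psi_k\in\Theta_{s,p}(Q)$ for all $\omega\in[-1,1]^N$, and that*

$$n\int\frac{(\sum e_k\,\psi_k*f_\varepsilon)^2}{f_0*f_\varepsilon}\le B|e|^2\qquad\text{for all }e\in\mathbb R^N.\tag{4.2}$$

*Then $R_n(\Omega)\ge\sum\|\psi_k\|^2/(2B+\pi^2)$.*

*Proof.* The Fisher information matrix of the sample is at most $2B$ times the identity. The prior density $\prod\cos^2(\pi\omega_k/2)$ has information $\pi^2$ times the identity.

Fix $x$. The value of the density at $x$ is affine in $\omega$, with gradient $e=(\psi_k(x))_k$. The van Trees inequality in the direction $e$ (Gill and Levit [9]) bounds its Bayes risk below by $|e|^2/(2B+\pi^2)$. Now integrate over $x$. □

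Put $w(x)=(1+|x|^2)^{-(p+3)/2}$. By mixing, we can choose a density $f_*\ge cw$ which satisfies (2.1) strictly. In both examples we shall have $\sum|\psi_k|\le aW/2$, for an amplitude $a$ and a function $W\ge0$. We then take

$$f_0=\Big(1-a\int W\Big)f_*+aW.\tag{4.3}$$

Membership in $\Theta_{s,p}(Q)$ follows once $a\int(1+|x|^p)W$ and the Sobolev norms of $aW$ and $\sum\omega_k\psi_k$ are sufficiently small. Throughout, $K$ is an integer with $K^{2s+6+A}\asymp n$, and $n$ is large.

**Part (a).** Fix a nonzero real $\beta\in C_c^\infty(0,1)$. For an integer $L\ge1$ put $w_j=(1-|j|/L)_+$ and

$$g_k(x)=\sum_{j\in\mathbb Z}w_j\,\beta'\big(K(x-j)-k\big),\qquad0\le k<K.$$

Then

$$g_k*1_{[0,1]}(x)=K^{-1}\sum_j(w_j-w_{j-1})\,\beta\big(K(x-j)-k\big).$$

Set $\psi_{kl}(x)=a\,g_k(x_1)g_l(x_2)$. These functions have zero integrals and disjoint supports. Their convolutions with $f_\varepsilon$ also have disjoint supports, and

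$$\sum_{k,l}\|\psi_{kl}\|^2\asymp a^2L^2,\qquad\|\psi_{kl}*f_\varepsilon\|^2\asymp a^2K^{-6}L^{-2}.$$

Take $W(x)=W_0(x/L)$, where $W_0\in C_c^\infty$ is nonnegative and equals a large constant on $[-3,3]^2$. The moment in question is $\ll aL^{p+2}$. The Sobolev norms are $\ll aLK^s$; this is immediate for integer $s$ and follows by interpolation otherwise.

If $p<2$, take $L=\lceil K^{s/(p+1)}\rceil$ and $a=cL^{-p-2}$, with $c$ small. On the supports of the convolutions we have $f_0*f_\varepsilon\gg a$. So (4.2) holds with $B\ll nK^{-6}L^{-p-4}\ll1$.

If $p\ge2$, take $L=1$ and $a=cK^{-s}$. Now $f_0*f_\varepsilon\gg1$ on those supports, and $B\ll nK^{-2s-6}\ll1$.

In both cases $a^2L^2\asymp K^{-2s}$, so Lemma 4.2 gives (4.1).

**Part (b).** We first construct the body. Put $g(x)=x-x^{1+A}$.

Approximate the given body by a smooth one, and cut off two thin caps by vertical lines. After a translation, the midpoints of the left and right vertical edges are $0$ and $v=(v_1,v_2)$, with $v_1>0$. For large $\lambda$, sharpen the two ends to

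$$|x_2|\le\lambda g(x_1)\qquad\text{and}\qquad|x_2-v_2|\le\lambda(v_1-x_1).$$

Each new boundary arc is followed until it first meets the old boundary, which happens within horizontal distance $O(1/\lambda)$. Round the four junctions smoothly, preserving convexity.

The resulting body $\Omega$ is curved, and can be made as close as we please to the given one. Its upper and lower boundaries are $C^\infty$ over $(0,v_1)$, with slopes at most $\lambda$ in absolute value. We now fix $\lambda$.

A function on a cone is called a *symbol of order $b$* if its derivatives of each order $j\ge0$ are $O(|t|^{b-j})$ for large $|t|$.

**Lemma 4.3.** *After possibly translating $\Omega$ and replacing $v$ by $-v$, there is a cone $\Gamma=\{|t_2|<c't_1\}$ such that, for large $t\in\Gamma$,*

$$\varphi_\varepsilon(t)=\sigma(t)\{1-q(t)e^{it\cdot v}\}.\tag{4.4}$$

*Here $\sigma$ is a symbol of order $-2$ with $|\sigma|\asymp|t|^{-2}$, the function $1+q$ is a symbol of order $-A$, and $1-|q(t)|\asymp|t|^{-A}$.*

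*Proof.* We use two standard facts about Fourier integrals with an endpoint singularity (Erdélyi [6]). Let $h$ be smooth on $(0,\infty)$ with bounded support, and let $b>0$.

- If $h^{(j)}(u)=O(u^{b-j})$ for all $j$, then $\int_0^\infty e^{iru}h(u)\,du$ is a symbol of order $-1-b$.
- If $h(u)=u^b$ near $0$, this integral equals $\Gamma(1+b)e^{i\pi(1+b)/2}r^{-1-b}$ for $r\ge1$, up to a term that decreases rapidly with all its derivatives.

Both facts hold uniformly in smooth parameters.

Let $\lambda|t_2|\le t_1/2$. Split $\int_\Omega e^{it\cdot x}dx$ into left, middle and right pieces by a smooth partition of unity in $x_1$.

In the middle piece, write $x_2$ as a convex combination of the two boundary functions. For fixed weights, the phase has $x_1$-derivative at least $t_1/2$. So this piece decreases rapidly with all its derivatives.

The left piece, with cutoff $\zeta$, is

$$\lambda\int_{-1}^1\int_0^\infty\zeta(x)g(x)\,e^{it_1\{x+\tau g(x)\}}dx\,dy,\qquad\tau=\lambda yt_2/t_1 .$$

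Substitute $u=x+\tau g(x)$. By the implicit function theorem, $x/u$ is a smooth positive function of $(u^A,\tau)$ near $u=0$. The new amplitude $\zeta g/(1+\tau g')$ therefore has the form

$$(1+\tau)^{-2}u-h_1(\tau)u^{1+A}+u^{1+2A}h_2(u^A,\tau)$$

near $u=0$, where $h_1,h_2$ are smooth and real, and $h_1(0)=1$. Hence the left piece equals $-c_0t_1^{-2}(1+\eta)$, where $\eta$ is a symbol of order $-A$ and

$$\eta(t)=-e^{i\pi A/2}c_1t_1^{-A}+O(t_1^{-2A}).\tag{4.5}$$

Here $c_0,c_1$ are smooth real functions of $t_2/t_1$, both positive at $0$. Choose the cone so narrow that they are bounded away from zero on it.

Now repeat the computation with $g(x)=x$ and reflect. The right piece is then seen to be $-c_0t_1^{-2}e^{it\cdot v}$, with the same $c_0$, up to a rapidly decreasing term. Absorbing all such terms into $\eta$, we get

$$\varphi_\varepsilon=\sigma_0\,(1+\eta+e^{it\cdot v}),\qquad\sigma_0=-c_0t_1^{-2}/|\Omega|.$$

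By (4.5),

$$|1+\eta|=1-\cos(\pi A/2)\,c_1t_1^{-A}+O(t_1^{-2A}),$$

and the cosine is nonzero because $A$ is not an odd integer. If it is negative, take $\sigma=\sigma_0(1+\eta)$ and $q=-1/(1+\eta)$. If it is positive, translate $\Omega$ by $-v$, replace $v$ by $-v$, and take $\sigma=\sigma_0$ and $q=-(1+\eta)$. □

Translating $\Omega$ does not change $R_n(\Omega)$, so we may assume (4.4). Extend $\sigma$ and $q$ to $-\Gamma$ by conjugate symmetry. Fix a nonzero real Schwartz function $\beta$ whose Fourier transform has compact support in $\Gamma\cup(-\Gamma)$. Put $L=K^A$, and define real functions $G_j$, $j\ge0$, by

$$\mathcal FG_j(\xi)=\mathcal F\beta(\xi)\,\frac{q(K\xi)^j}{K^2\sigma(K\xi)} .$$

On the support of $\mathcal F\beta$ we have $1/2\le|q(K\xi)|\le1-c/L$, and every $\xi$-derivative of $q(K\xi)$ of positive order is $O(1/L)$. Derivatives of $\mathcal FG_j$ of order $N$ are therefore $O\{(1+j/L)^Ne^{-cj/L}\}$. It follows that, with some $c_2>0$ and for every $N$,

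$$|G_j(x)|\le C_Ne^{-c_2j/L}(1+|x|)^{-N}.\tag{4.6}$$

For $k\in\{1,\dots,K\}^2$ set

$$\psi_k(x)=a\sum_{j\ge0}G_j\big(K(x-jv)-k\big),\qquad a=c_3K^{-s}L^{-1/2}.$$

Summing the geometric series and using (4.4), we obtain

$$\mathcal F\psi_k(t)=\frac{aK^{-4}e^{it\cdot k/K}\,\mathcal F\beta(t/K)}{\varphi_\varepsilon(t)},\qquad\psi_k*f_\varepsilon(x)=aK^{-2}\beta(Kx-k).\tag{4.7}$$

In particular, $\int\psi_k=0$. We now check the remaining hypotheses of Lemma 4.2 and evaluate its bound.

*Membership.* By (4.6), $\sum_k|\psi_k|\le aW/2$, where

$$W(x)=C\sum_{j\ge0}e^{-c_2j/L}w(x-jv).$$

The function $W$ is bounded uniformly in $L$, its derivatives are $O(W)$, and $\int W\ll L$. So the Sobolev norm of $aW$ is $\ll aL^{1/2}$. The transform of $\sum\omega_k\psi_k$ is supported in $|t|\le CK$, so its Sobolev norm is

$$\ll K^sa\|W\|\ll aL^{1/2}K^s=c_3.$$

Finally,

$$a\int(1+|x|^p)W\ll aL^{p+1}=c_3K^{A(p+1/2)-s}\le c_3,$$

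since $A\le2s/(2p+1)$. Thus (4.3) is admissible for small $c_3$.

*Information.* We have $f_0*f_\varepsilon\gg w$ and $\sum_k|\beta(Kx-k)|\ll1$. By (4.7) and the Cauchy–Schwarz inequality, the left side of (4.2) is

$$\ll na^2K^{-4}\sum_ke_k^2\int\frac{|\beta(Kx-k)|}{w(x)}dx\ll na^2K^{-6}|e|^2\ll|e|^2 .$$

*Size.* Choose a square of side $\asymp K$ on which $|\mathcal F\beta(t/K)|\ge c$. Along each horizontal line in it, the phase of $q(t)e^{it\cdot v}$ has derivative $v_1+o(1)$. It therefore passes through $\gg K$ multiples of $2\pi$. Within distance $1/L$ of each such point, $|1-q(t)e^{it\cdot v}|\ll1/L$. So the integral of $|\varphi_\varepsilon|^{-2}$ over the square is $\gg K^6L$, and (4.7) gives

$$\sum_k\|\psi_k\|^2\gg K^2\cdot a^2K^{-8}\cdot K^6L=a^2L\asymp K^{-2s}.$$

Lemma 4.2 now yields (4.1). □

**Remark 4.4.** Theorem 3.1(c) applies to the bodies in part (b), so under an exponential moment they admit the rate $n^{-2s/(2s+6)}$. The loss is thus a joint effect of asymmetry and polynomial tails. The bodies depend on $A$. For a fixed $A$, the same body works for all $s,p$ with $s\ge A(p+1/2)$.

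## 5. Attaining the lower bounds

### 5.1. Mean integrated squared error bound

We now show that the exponents in Theorem 4.1 are the worst possible in their classes. The estimator omits very small neighbourhoods of the zeros, as in Devroye [5], and thresholds in the tails. Thresholding for densities with unbounded support is used, in wavelet form, by Juditsky and Lambert-Lacroix [14].

**Theorem 5.1.** *Let $s,p>0$. Then $R_n(\Omega)\ll n^{-2s/(2s+6+A)}\log^4n$ in each of the following cases:*

(a) *$\Omega$ is centrally symmetric, $p<2$ and $A=s(2-p)/(p+1)$;*

(b) *$\Omega$ is curved and $A=2s/(2p+1)$;*

(c) *$\Omega$ is any convex body and $A=2s/(p+1)$.*

### 5.2. Proof of Theorem 5.1

Let $d=1$ in case (b), and $d=2$ otherwise. Put

$$K=n^{1/(2s+6+A)},\qquad L=K^{2s/(2p+d)},\qquad b=L^{-p-d}.$$

Then $b^2L^d=bL^{-p}=K^{-2s}$. Also, $b^2=K^6L^{-p}/n$ in case (a), and $b^2=K^6/n$ in cases (b) and (c).

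We keep the notation of section 3, and put $\Delta=1$ when $k\le1$. Let $T$ be the set of $t=r\theta$ with $r\le K$ for which $\Delta\ge n^{-2}$ and all $|r-z_i|\ge n^{-2}$. By Lemma 3.4, the rest of the disc $|t|\le K$ has area $\ll K^2n^{-2}$.

In case (a), let $\Psi_t$ be given by (3.1). In the other cases, let $\Psi_t(y)=e^{it\cdot y}/\varphi_\varepsilon(t)$. Define

$$H(x,y)=\frac1{(2\pi)^2}\,\Re\int_T\Psi_t(y)e^{-it\cdot x}dt,\qquad\tilde f(x)=\frac1n\sum_{l=1}^nH(x,Y_l).$$

On $T$ the nodes in case (a) are real and distinct, so $\mathbb E\Psi_t(Y)=\varphi_X(t)$ requires no moments. Thus in all cases $\bar f=\mathbb E\tilde f$ satisfies

$$|\bar f|\le K^2,\qquad\|\bar f-f\|^2\ll K^{-2s}.\tag{5.1}$$

**Lemma 5.2.** *Uniformly in $x,x',y$,*

$$|H(x,y)|\ll K^4\log^2n,\qquad\int_{x'+\Omega}H(x,y)^2dy\ll K^6\log^4n.$$

*In case* (b) *we also have $\int_{|x|\le L}H(x,y)^2dx\ll K^6L\log^4n$.*

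*Proof.* For a finite complex measure $m$ and any disc $B_R$ of radius $R$,

$$\int_{B_R}|\mathcal Fm|^2\ll R^2\,|m|(\mathbb R^2)\,\sup_t|m|\{t':|t'-t|\le1/R\}.\tag{5.2}$$

To see this, majorize the indicator of the unit disc by a nonnegative Schwartz function whose transform is supported in the unit disc. Then rescale and expand the square.

As a function of $y$, $H(x,y)$ is the real part of $\mathcal Fm_x(y)$ for a measure $m_x$. One part of $m_x$ has a density of modulus $\ll1_T/|\varphi_\varepsilon|$. In case (a), the corrector adds a part carried by the points $z_i\theta$. Its mass is bounded by integrating $|l_i(r)/\varphi_\varepsilon(r\theta)|$ over $T$, where the $l_i$ are the Lagrange basis polynomials.

When $k=2$, we have $\max_i|r-z_i|\ge\Delta/3$. Hence, by (3.8), both integrands are

$$\ll K^2\Delta^{-1}\Big(1+\sum_i|r-z_i|^{-1}\Big).$$

Their integrals over the retained part of $I_j$ are therefore $\ll K^2\Delta^{-1}\log n$. By (3.10),

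$$r_j\int_J\Delta^{-1}1(\Delta\ge n^{-2})\,d\theta\ll\log n.$$

So $|m_x|$ gives mass $\ll K^2\log^2n$ to each unit disc, and has total mass $\ll K^4\log^2n$. The first two claims follow, the second by (5.2) with $R=1$.

In case (b), $H(x,y)=\Re\,\mathcal Fm_0(y-x)$ and $\Delta\ge c$. The radial bound then shows that $|m_0|$ gives mass $\ll K^2L^{-1}\log n$ to each disc of radius $1/L$. Apply (5.2) with $R=L$. □

Write $\tilde f-\bar f=Z_1+Z_2$. In case (a), $Z_1$ and $Z_2$ are the centred contributions of the observations with $|Y_l|\le L$ and $|Y_l|>L$, respectively. In the other cases, $Z_1=0$.

In case (a), (3.11) and the moment bound give

$$\mathbb E\|Z_1\|^2\ll K^6L^{2-p}/n=K^{-2s}.$$

To bound $Z_2$, condition on $X$ and use Lemma 5.2. In case (a), note also that $|Y|>L$ forces $|X|>L/2$ for large $n$, an event of probability $\ll L^{-p}$. In all cases we obtain

$$\sup_x\mathbb EZ_2(x)^2\ll b^2\log^4n,\qquad\int_{|x|\le L}\mathbb EZ_2^2\ll b^2L^d\log^4n=K^{-2s}\log^4n.$$

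Let $h_n=C_2\,b\log^{5/2}n$. Since $K^4/n\le bK^{-2}$, Bernstein's inequality gives

$$\sup_xP(|Z_2(x)|>h_n)\le n^{-N}$$

for any prescribed $N$, once $C_2$ and $n$ are large. Our final estimator is

$$\hat f(x)=\begin{cases}\tilde f(x),&|x|\le L,\\(\tilde f(x)-h_n)_+,&L<|x|\le n^{1/p},\\0,&|x|>n^{1/p}.\end{cases}$$

By (5.1) and the bounds on $Z_1$ and $Z_2$, the first region contributes $\ll K^{-2s}\log^4n$ to the risk.

In the second region, since $f\ge0$ and the positive part is a contraction,

$$|\hat f-f|\le|\bar f-f|+|Z_1|+|Z_2|\,1(|Z_2|>h_n)+\min(f,2h_n).$$

The first two terms contribute $\ll K^{-2s}$. The third contributes $\ll n^{2/p-N}K^8\log^4n$, which is negligible for large $N$. The fourth contributes

$$\ll h_n\int_{|x|>L}f\ll h_nL^{-p}\ll K^{-2s}\log^{5/2}n.$$

In the third region, use $f^2\le2f\bar f+(f-\bar f)^2$. By (5.1) and the moment bound, the contribution is $\ll K^2/n+K^{-2s}$. Adding the three contributions proves the theorem. □

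**Remark 5.3.** Define the minimax exponent of $\Omega$ to be $\liminf_n\{-\log R_n(\Omega)/\log n\}$. By Theorems 3.1, 4.1 and 5.1, its infima over symmetric bodies and over curved bodies are, respectively,

$$\frac{2s}{2s+6+s(2-p)_+/(p+1)}\qquad\text{and}\qquad\frac{2s}{2s+6+2s/(2p+1)} .$$

The first is attained by the square. The second is attained by a dense set of bodies whenever $2s/(2p+1)$ is not an odd integer. For $p=2$ the two values are $s/(s+3)$ and $5s/(6s+15)$. The worst case among bodies that are neither symmetric nor curved remains undetermined, as does the need for the logarithmic factors.
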